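# An Accelerated Variance-Reduced Method with Optimal Gradient Complexity for Nonconvex Low-Rank Matrix Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a rank-$r$ matrix from an average of $n$ losses that is $\mu$-strongly convex, with convex and $L'$-smooth components, only on matrices of rank at most $3r$. Wang, Zhang and Gu (2017) gave a locally convergent variance-reduced method that uses $O((n+\kappa^2(L'/\mu)^2)\log(1/\varepsilon))$ component gradients, where $\kappa$ is the condition number of the unknown matrix. We reduce this to $O((n+\sqrt{nL'/\mu})\log(1/\varepsilon))$ without inflating the rank. The bound is free of $\kappa$, and for $L'/\mu\gtrsim n$ it matches the lower bound for convex finite sums. Our method needs only an estimate of the column space, requires no signal-to-noise condition, and attains a statistical error that is also free of $\kappa$. The analysis extends to nonconvex components, and gives global convergence when the rank is overspecified by a factor linear in the restricted condition number.

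## 1 Introduction

Many estimation problems ask for a low-rank matrix $X^*\in\mathbb R^{d_1\times d_2}$ that fits a large number of observations. The loss is then an average of $n$ components, and the main cost is the evaluation of their gradients. In high dimensions the loss is well conditioned only on low-rank matrices. There it has a strong convexity parameter $\mu$ and a smoothness parameter $L$, and its components have a smoothness parameter $L'$.

Wang, Zhang and Gu (2017), abbreviated WZG below, analyzed stochastic variance-reduced gradient descent (SVRG) on the factors of the matrix in this setting. By their main result, Theorem 4.7, the error is halved with $O(n+\kappa^2(L'/\mu)^2)$ component gradients once both factors are close to the truth. Other methods improve one part of this bound at the expense of another.

| Method | Component gradients per halving | Requirement |
|---|---|---|
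| Factored SVRG (WZG) | $n+\kappa^2(L'/\mu)^2$ | both factors close |
| Scaled gradient descent (Tong et al., 2021) | $nL/\mu$ | both factors close |
| Accelerated factored method (Li and Lin, 2020) | $n\sqrt{L/\mu}$, times a factor growing with $\kappa$ | factors close |
| SVRG with hard thresholding (Li et al., 2016) | $n+L'/\mu$ | rank inflated by $(L'/\mu)^2$ |
| This paper | $n+\sqrt{nL'/\mu}$ | column space close |

For convex components one can always take $L'\le nL$, so up to constants the last bound is at most each of the others.

The rate $n+\sqrt{nL'/\mu}$ is familiar from convex optimization. The difficulty here is that accelerated variance-reduced methods average many iterates. These averages can have high rank, and the assumptions say nothing about such matrices. We construct a method all of whose iterates have rank at most $8r/3$, and we show that the cost of enforcing this is absorbed by terms already present in the accelerated analysis.

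### 1.1 Our Contributions

- We obtain the gradient complexity $O((n+\sqrt{nL'/\mu})\log(1/\varepsilon))$ under the rank-$3r$ conditions, for every value of $L/\mu$ and $\kappa$. To our knowledge this rate was not previously known under these conditions.
- We bound the squared Frobenius error by $O(r\|\nabla\mathcal L_N(X^*)\|_2^2/\mu^2)$ at every noise level. The corresponding bound of WZG has an extra factor $\kappa$ and needs the noise to be small relative to $\sigma_r(X^*)$.
- We weaken the initial condition to a condition on the principal angles of one subspace. It holds throughout the basin of WZG. It holds for every subspace if $r$ exceeds the true rank by a factor of order $L'/\mu$, or of order $L/\mu$ at a logarithmic extra cost.
- We also treat nonconvex components. For example, if their curvature lies in $[-L',L']$, the cost per halving is $O(n+n^{3/4}\sqrt{L'/\mu})$.

### 1.2 Organization and Notation

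Section 2 discusses earlier work and Section 3 describes the method. Section 4 states the results, which are proved in Section 5. Section 6 concludes, and the appendices contain the remaining proofs.

Let $d'=\max\{d_1,d_2\}$. We write $\sigma_j(A)$ for the $j$-th largest singular value of $A$, and $\|A\|_2,\|A\|_F,\|A\|_*$ for its spectral, Frobenius and nuclear norms. The norm $\|A\|_{(k)}=(\sum_{j\le k}\sigma_j(A)^2)^{1/2}$ satisfies $\langle A,B\rangle\le\|A\|_{(k)}\|B\|_F$ whenever $\operatorname{rank}B\le k$. A best rank-$r$ approximation of $A$ is denoted by $\mathcal P_r(A)$. For a differentiable function $\phi$, put
$$D_\phi(Y,X)=\phi(Y)-\phi(X)-\langle\nabla\phi(X),Y-X\rangle .$$
The letters $c$ and $C$ denote positive absolute constants.

## 2 Related Work

### 2.1 Nonconvex Low-Rank Matrix Recovery

The closest work is WZG. Tong et al. (2021) removed $\kappa$ by preconditioning the factors, using full gradients and no acceleration. Li and Huang (2026) sharpened the sample complexity of that method, and Zhang et al. (2022) gave a stochastic version for matrix completion. Li and Lin (2020) accelerated the factored method, with a rate and a basin that depend on the spectrum of $X^*$. SVRG with hard thresholding needs either a much larger rank (Li et al., 2016) or a small restricted isometry constant (Han et al., 2022).

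We borrow three ideas from the recovery literature. Minimizing over a tangent space of the rank-$r$ matrices is the basis of Gauss–Newton methods (Luo et al., 2020). Penalizing only what lies outside a prior estimate of the support or subspace goes back to Vaswani and Lu (2010) and Eftekhari et al. (2018). Keeping iterates sparse with a decreasing penalty is the homotopy idea of Xiao and Zhang (2013), accelerated by Lin and Xiao (2015).

### 2.2 Variance Reduction and Its Acceleration

SVRG is due to Johnson and Zhang (2013). For convex finite sums, the accelerated rate was reached up to logarithms by Lin et al. (2015), and without them by Lan and Zhou (2018) and Allen-Zhu (2017). Allen-Zhu (2018) gave a direct method with the $n^{3/4}$ rate for nonconvex components. Tang et al. (2018) exploit restricted strong convexity by restarts, but assume global convexity and smoothness. Garber (2026) shows that a sparsity-restricted proximal oracle, used as a black box, does not permit acceleration.

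We use the momentum of Beck and Teboulle (2009), the proximal term of Lin et al. (2015), and the geometric epoch length of Lei and Jordan (2017). The cancellation of the variance against a Bregman divergence is from Allen-Zhu (2017), and Li (2021) combined it with random snapshot updates. The final selection rule is from Nemirovski and Yudin (1983). The new steps are the analysis of a rank-capped stochastic update under momentum (Lemma 5.4), the change of subspace between stages without logarithmic loss (Lemmas 5.3 and 5.5), and the adaptive choice of the penalty.

## 3 Methodology

### 3.1 Accelerated Variance Reduction with Low-Rank Iterates

The unknown matrix $X^*$ has rank $r^*\le r\le\min\{d_1,d_2\}$. The $N=nb$ observations form $n$ batches of size $b$, and the loss is $\mathcal L_N=\frac1n\sum_{i=1}^n\mathcal L_i$.

The method takes a matrix $U\in\mathbb R^{d_1\times r}$ with orthonormal columns, which estimates the column space of $X^*$ and is never changed. It runs in stages. A stage with input $X$ sets $V\in\mathbb R^{d_2\times r}$ to the top $r$ right singular vectors of $X$, and defines
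$$\mathcal N(W)=(I-UU^\top)W(I-VV^\top),\qquad R(W)=\|\mathcal N(W)\|_* .$$
Note that $\operatorname{rank}W\le 2r+\operatorname{rank}\mathcal N(W)$.

Fix an integer $1\le k\le\lfloor r/3\rfloor+1$. The operator $\mathcal T_a$ leaves $W-\mathcal N(W)$ unchanged and soft-thresholds the singular values of $\mathcal N(W)$ at the level $\max\{a,\sigma_k(\mathcal N(W))\}$. Hence $\operatorname{rank}\mathcal N(\mathcal T_a(W))\le k-1$. The gradient estimator $G$ in Algorithm 1 is defined in Section 3.2.

---
**Algorithm 1** One stage

**Input:** matrix $X$, scale $\zeta>0$. Compute $V$ and set $X_2=X$.

**For** $t=3,\dots,T$:

1. Set $\widetilde X=X_{t-1}$ and $\lambda_t=T\zeta/(t\sqrt{\eta k})$.
2. Return *failure* if $\|\nabla\mathcal L_N(\widetilde X)\|_{(k)}>\sqrt k\lambda_t/2$, or if $t\ge4$ and $R(\widetilde X)>\eta k\lambda_t/8$.
3. Set $Y=XVV^\top$ if $t=3$, $Y=X_3$ if $t=4$, and $Y=X_{t-1}+\frac{t-3}{t}(X_{t-1}-X_{t-2})$ if $t\ge5$.
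4. Draw $J\in\{1,2,\dots\}$ from the geometric distribution with mean $m$. Set $W_0=Y$ and, for $0\le j<J$,
$$W_{j+1}=\mathcal T_{\eta\lambda_t}\big(W_j-\eta\,G(W_j;\widetilde X,Y)-(W_j-Y)/m\big).$$
5. Set $X_t=W_J$.

**Output:** $X_T$.

---
**Algorithm 2** Accelerated variance-reduced recovery

**Input:** $U$, any $X^0$ of rank at most $r$, number of stages $S$, noise level $\nu$.

1. Set $\zeta_0^2=\nu+\|\nabla\mathcal L_N(X^0)\|_{(2r)}^2/(2\mu)$. If $\zeta_0=0$, return $X^0$.
2. For $s=0,\dots,S-1$, run Algorithm 1 on $(X^s,\zeta_s)$. On success, let $X^{s+1}$ be its output and set $\zeta_{s+1}=\max\{3\zeta_s/4,\sqrt\nu\}$. On failure, set $X^{s+1}=X^s$ and $\zeta_{s+1}=8\zeta_s$.
3. Carry out step 2 five times independently. Among the five results, select one, $X'$, that is the center of the smallest Frobenius ball containing three of them.

**Output:** $\widehat X=\mathcal P_r(X')$.

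---

### 3.2 Gradient Estimators

Let $i$ be uniform on $\{1,\dots,n\}$, drawn afresh at each call. We consider three choices of $G(W;\widetilde X,Y)$:

- **(a)** $\nabla\mathcal L_i(W)-\nabla\mathcal L_i(\widetilde X)+\nabla\mathcal L_N(\widetilde X)$;
- **(b)** the average of $q$ independent copies of (a) if $q<n$, and $\nabla\mathcal L_N(W)$ if $q=n$;
- **(c)** $\nabla\mathcal L_i(W)-\nabla\mathcal L_i(Y)+\nabla\mathcal L_N(Y)$.

Choice (a) gives the optimal rate, (b) allows a weaker initial condition, and (c) handles nonconvex components.

## 4 Main Theory

Write $D=D_{\mathcal L_N}$ and $D_i=D_{\mathcal L_i}$. The following conditions correspond to Conditions 4.3–4.6 of WZG.

**Condition 4.1** (Restricted strong convexity and smoothness). For all $X,Y$ of rank at most $3r$,
$$\tfrac\mu2\|Y-X\|_F^2\le D(Y,X)\le\tfrac L2\|Y-X\|_F^2 .$$

**Condition 4.2** (Noise). With probability at least $1-\delta$, $\|\nabla\mathcal L_N(X^*)\|_2\le\epsilon_N$.

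**Condition 4.3** (Components). There is $\ell\ge0$ such that, for all $i$ and all $X,Y$ of rank at most $3r$,
$$-\tfrac\ell2\|Y-X\|_F^2\le D_i(Y,X)\le\tfrac{L'}2\|Y-X\|_F^2 .$$

By averaging, we may assume $L\le L'$.

**Remark 4.4.** WZG state only the upper bound in Condition 4.3. Together with $D\ge0$, it implies the lower bound with $\ell=(n-1)L'$, so our conditions cover theirs. Their proof uses $\ell=0$ in its inequality (B.26), and the components in their examples are convex. We therefore compare rates at $\ell=0$.

Their rate does need some control of $\ell$. Take scalar losses $\mathcal L_i=(x-1)^2$ for $i<n$ and $\mathcal L_n=-\frac{n-2}2(x-1)^2$, so that $\mu=L=1$ and $L'=2$. With parameters independent of $n$, their second inner step has size of order $n$ with probability $1/n$. The expected squared error after one epoch is then at least of order $n$.

**Definition 4.5.** Let $\overline U^*\in\mathbb R^{d_1\times r^*}$ contain the left singular vectors of $X^*$. We denote the singular values of $(I-UU^\top)\overline U^*$ by $\sin\theta_1\ge\dots\ge\sin\theta_{r^*}$.

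### 4.1 Results for the Generic Setting

Each estimator has two variance parameters $\Lambda_1,\Lambda_2$, a number $q$ of samples, and a cost $\mathcal C$ per stage. Below, $C_1\ge36$ is an absolute constant.

| Estimator | $\Lambda_1$ | $\Lambda_2$ | $q$ | $\mathcal C$ |
|---|---|---|---|---|
| (a), for $\ell=0$ | $36L'$ | $0$ | $1$ | $n+\sqrt{nL'/\mu}$ |
| (b), for $\ell=0$ | $C_1L$ | $0$ | $\min\{n,\lceil\frac{L'}L\log(2d')\rceil\}$ | $n+\sqrt{nL'\log(2d')/\mu}$ |
| (c), for any $\ell$ | $72L$ | $72L'(L'+\ell)$ | $1$ | $n+n^{3/4}(L'(L'+\ell))^{1/4}/\sqrt\mu$ |

We set
$$m=72\Big\lceil\frac nq\Big\rceil,\quad \eta=\frac1{45\Lambda_1+9\sqrt{m\Lambda_2}},\quad T=\Big\lceil100\sqrt{1+\frac2{\eta m\mu}}\Big\rceil,\quad \nu=\frac{10r\epsilon_N^2}{\mu}.\tag{4.1}$$
We have not optimized the constants.

**Theorem 4.6.** Assume Conditions 4.1–4.3, and use one of the three estimators with the parameters (4.1). Suppose that
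$$\sum_{j=1}^{r^*}\Big(\sin\theta_j-\sqrt{\frac{\mu}{6L}}\Big)_+^2\le c_0\,k\eta\mu,\qquad c_0=5\cdot10^{-6}.\tag{4.2}$$
Then, with probability at least $1-\delta$ over the data, the output of Algorithm 2 satisfies
$$\mathbb E\|\widehat X-X^*\|_F^2\le C\,(0.81)^S\,\frac{L^2}{\mu^2}\|X^0-X^*\|_F^2+C\,\frac{r\epsilon_N^2}{\mu^2},\tag{4.3}$$
where the expectation is over the algorithm. The expected number of component gradients is $O(S\,\mathcal C)$.

With estimator (a), the first term of (4.3) therefore falls below $\varepsilon\|X^0-X^*\|_F^2$, for any $\varepsilon\le\mu/(2L)$, after
$$O\Big(\big(n+\sqrt{nL'/\mu}\big)\log(1/\varepsilon)\Big)$$
component gradients.

If the left side of (4.2) vanishes, a simpler method suffices.

**Theorem 4.7.** Assume Conditions 4.1–4.3 and $\sin^2\theta_1\le\mu/(6L)$. Take $k=1$, omit step 2 of Algorithm 1, and apply that algorithm $S$ times in succession, starting from any $X^0$ of rank at most $r$. With probability at least $1-\delta$, the result $X^S$ satisfies
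$$\mathbb E\|\mathcal P_r(X^S)-X^*\|_F^2\le5\,(0.53)^S\,\frac L\mu\|X^0-X^*\|_F^2+675\,\frac{r\epsilon_N^2}{\mu^2}.$$
The expected number of component gradients is $O(S\,\mathcal C)$.

**Remark 4.8** (Arithmetic). For $k=1$, the operator $\mathcal T_a$ is the linear projection $W\mapsto W-\mathcal N(W)$. The method of Theorem 4.7 thus uses neither $\zeta$ nor $\epsilon_N$. Its iterates have the form $UA^\top+BV^\top$, and a step needs only $G^\top U$ and $GV$, as in factored SVRG. Updating $V$ costs $O(d'r^2)$ per stage. For $k>1$, each step also computes $k$ singular triplets.

**Remark 4.9** (Comparison with WZG). Let $r^*=r$. WZG assume that the initial factors lie within distance $c_2\sqrt{\sigma_r(X^*)}$ of the balanced true factors $(U^*,V^*)$, up to a rotation $O$, where $c_2^2\le2\mu/(15L)$. Let $U$ span their initial left factor $\widetilde U^0$. Then
$$\sigma_r(X^*)\sum_j\sin^2\theta_j\le\|(I-UU^\top)(U^*O-\widetilde U^0)\|_F^2\le\frac{2\mu}{15L}\sigma_r(X^*).$$
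So Theorem 4.7 applies on their whole basin. It asks for a bound on the largest angle in place of the sum, and asks nothing of the row space or the singular values.

By their inequality (B.17), the balanced factors of $\widehat X$ have squared distance at most $C\|\widehat X-X^*\|_F^2/\sigma_r(X^*)$ from the true ones. Our bounds thus also give their statistical error in their metric.

**Remark 4.10** (Optimality). Any convex finite sum embeds in our problem, for every $r$. Let $f_1,\dots,f_n$ be $\mu$-strongly convex and $L'$-smooth on $\mathbb R^{d_2-r}$, and let $x^*$ minimize their sum. Let $x(X)$ denote the last $d_2-r$ entries of the first row of $X$. Let $M(x)$ have $x$ in these positions, $\sigma I_r$ in its top left corner, and zeros elsewhere. Put
$$\mathcal L_i(X)=f_i(x(X))+\tfrac\mu2\|X-M(x(X))\|_F^2 .$$
Our conditions hold for $X^*=M(x^*)$ with $\ell=\epsilon_N=0$ and all angles zero. For large $\sigma$, $\kappa$ is close to one and $M(x^0)$ lies in the basin of WZG. A query to $\mathcal L_i$ amounts to one query to $f_i$.

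For $n\ge2$ and $L'/\mu\ge Cn$, Woodworth and Srebro (2016, Theorem 8) prove the following. In sufficiently high dimension, any randomized method needs $\Omega(\sqrt{nL'/\mu}\,\log(\sqrt{n\mu/L'}/\varepsilon'))$ component queries in the worst case to reduce the expected suboptimality by a factor $\varepsilon'\le c\sqrt{n\mu/L'}$.

Reducing the squared distance by a factor $\varepsilon$ achieves $\varepsilon'=\varepsilon L'/\mu$. Hence, in their oracle model, our complexity with estimator (a) is optimal up to a constant when $L'/\mu\ge Cn$ and $\varepsilon\le(\mu/L')^2$. For smaller $L'/\mu$, it is a constant number of passes per halving.

### 4.2 Implications for Specific Models

#### 4.2.1 Overspecified Rank

The left side of (4.2) is at most $r^*$. Taking $k=\lfloor r/3\rfloor+1$ gives the following.

**Corollary 4.11.** Assume Conditions 4.1–4.3 with $\ell=0$. The conclusion of Theorem 4.6 holds for every $U$, with $X^0=0$, if $r\ge C(L'/\mu)r^*$ and estimator (a) is used, or if $r\ge C(L/\mu)r^*$ and estimator (b) is used.

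The first case improves both the rank $O((L'/\mu)^2r^*)$ and the cost $n+L'/\mu$ of Li et al. (2016).

#### 4.2.2 Matrix Sensing with Correlated Design

We observe $y_j=\langle A_j,X^*\rangle+\xi_j$, where the $\operatorname{vec}(A_j)\sim N(0,\Sigma)$ and $\xi_j\sim N(0,\varsigma^2)$ are independent. Each $\mathcal L_i$ is half the mean squared residual of its batch. Let $\lambda_{\min},\lambda_{\max}$ be the extreme eigenvalues of $\Sigma$, and put $\kappa_\Sigma=\lambda_{\max}/\lambda_{\min}$.

**Corollary 4.12.** Suppose that $N\ge Crd'\log(2\kappa_\Sigma)$, $\log n\le rd'$ and $\sin^2\theta_1\le c/\kappa_\Sigma$. With probability at least $1-Ce^{-cd'}$, the method of Theorem 4.7 with estimator (a) satisfies
$$\mathbb E\|\mathcal P_r(X^S)-X^*\|_F^2\le C(0.53)^S\kappa_\Sigma\|X^0-X^*\|_F^2+C\frac{\kappa_\Sigma\varsigma^2rd'}{\lambda_{\min}N}.$$
Each stage uses $O(N+\sqrt{N(b+rd')\kappa_\Sigma})$ single-observation gradients in expectation.

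For $b=rd'$, the corresponding counts are $N+\kappa^2\kappa_\Sigma^2rd'$ for WZG and $N\kappa_\Sigma$ for scaled gradient descent.

## 5 Proof of the Main Theory

We work on the event in Condition 4.2, and measure progress by
$$\mathcal E(X)=\mathcal L_N(X)-\mathcal L_N(X^*)+\nu .$$
If $\operatorname{rank}X\le3r$, then
$$|\langle\nabla\mathcal L_N(X^*),X-X^*\rangle|\le2\sqrt r\epsilon_N\|X-X^*\|_F\le\tfrac\mu{10}\|X-X^*\|_F^2+\nu .$$
By Condition 4.1, it follows that
$$\tfrac{2\mu}5\|X-X^*\|_F^2\le\tfrac45D(X,X^*)\le\mathcal E(X)\le\tfrac65D(X,X^*)+2\nu.\tag{5.1}$$

Let $\mathcal K$ be the set of matrices of rank at most $8r/3$. In Algorithm 1, $\mathcal N(W_j)$ has rank at most $k-1\le r/3$ for $j\ge1$, and $\mathcal N(Y)$ has rank at most $2(k-1)$. Hence every $X^s,\widetilde X,Y,W_j$ lies in $\mathcal K$, and $\operatorname{rank}(W_{j+1}-W_j)\le3r$.

Put $\gamma=1/(\eta m)$ and $\beta=(2-1/m)\gamma$. Since $\Lambda_1\ge36L$ and $m\ge72$, (4.1) gives
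$$\eta L\le\tfrac1{1620},\quad \eta(L+\gamma)\le\tfrac14,\quad 18\eta\Lambda_1\le\tfrac25,\quad18\eta(\Lambda_2+\gamma^2)\le\tfrac\gamma2,\quad T^2\ge10^4\big(1+\tfrac\beta\mu\big).\tag{5.2}$$

### 5.1 Proof of Theorem 4.6

The proof rests on five lemmas, which are proved in Appendix B. The first is a variant of Lemma C.1 of WZG.

**Lemma 5.1.** Suppose $0\le D_\phi(Y,X)\le\frac\Lambda2\|Y-X\|_F^2$ for all $X,Y$ of rank at most $3r$. Then for all $X,P\in\mathcal K$,
$$\|\nabla\phi(X)-\nabla\phi(P)\|_{(3r)}^2\le18\Lambda\,D_\phi(X,P).$$

**Lemma 5.2** (Variance). For all $W,\widetilde X,Y,P\in\mathcal K$, each estimator $G=G(W;\widetilde X,Y)$ satisfies $\mathbb EG=\nabla\mathcal L_N(W)$ and
$$\mathbb E\|G-\nabla\mathcal L_N(\widetilde X)\|_{(3r)}^2\le\Lambda_1\big(D(\widetilde X,P)+D(W,P)\big)+\Lambda_2\|W-Y\|_F^2 .$$

The remaining lemmas concern one stage with input $X\in\mathcal K$. Write $e=\|X-X^*\|_F$.

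**Lemma 5.3** (Comparison point). We have $\|XVV^\top-X^*\|_F^2\le3e^2$. Under (4.2), there is a matrix $X^\circ$ of rank at most $2r$ such that
$$\mathcal E(X^\circ)\le\tfrac12\mathcal E(X)+2\nu,\qquad R(X^\circ)\le\tfrac1{200}\sqrt{\eta k\,\mathcal E(X)},\qquad\|XVV^\top-X^\circ\|_F^2\le6e^2 .$$
If $\sin^2\theta_1\le\mu/(6L)$, then $R(X^\circ)=0$.

**Lemma 5.4** (One epoch). Consider an epoch $t$ that passes step 2, and condition on the past. Let $\tau=1$ if $t=3$ and $\tau=2/t$ if $t\ge4$. Put $F_t=\mathcal E+\lambda_tR$, $Q=(1-\tau)\widetilde X+\tau X^\circ$, and
$$\Gamma=(1-\tau)F_t(\widetilde X)+\tau F_t(X^\circ)+\frac{4\tau^2R(X^\circ)^2}{\eta k}.$$
Then
$$\mathbb E\Big[F_t(X_t)+\frac\beta2\|X_t-Q\|_F^2\Big]\le\Gamma+\frac\beta2\|Y-Q\|_F^2+\frac{\mathbb 1_{t=3}}2\Big(\mathcal E(X)+\frac{\mathcal E(Y)}m+\mathbb E\,\mathcal E(X_3)\Big),$$
and all the expectations are finite. If $R(Q)=0$, the same holds without step 2.

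**Lemma 5.5** (One stage). Assume (4.2) and $\zeta^2\ge\nu$. Then
$$\mathbb E\big[\mathcal E(X_T)\mathbb 1_{\rm success}\big]+\frac{\zeta^2}{15}\,\mathbb P({\rm failure})\le0.53\,\mathcal E(X)+\frac{\zeta\sqrt{\mathcal E(X)}}{100}+3\nu .$$
In the setting of Theorem 4.7, $\mathbb E\,\mathcal E(X_T)\le0.53\,\mathcal E(X)+3\nu$.

*Proof of Theorem 4.6.* Let $\mathcal E_s=\mathcal E(X^s)$ and $e_0=\|X^0-X^*\|_F$. Condition 4.1 gives
$$\mathcal L_N(X^0)-\mathcal L_N(X^*)\le\|\nabla\mathcal L_N(X^0)\|_{(2r)}\,e_0-\tfrac\mu2e_0^2,$$
so $\mathcal E_0\le\zeta_0^2$. In particular $\zeta_0=0$ forces $X^0=X^*$, and we may assume $\zeta_0>0$. Lemma 5.1 gives $\|\nabla\mathcal L_N(X^0)\|_{(2r)}\le\sqrt{2r}\epsilon_N+3Le_0$, whence $\zeta_0^2\le2\nu+9L^2e_0^2/\mu$.

For a single run, define the potential
$$\Phi_s=\zeta_s+100\,\mathcal E_s/\zeta_s\ \ge\ 20\sqrt{\mathcal E_s}.$$
We always have $\zeta_s^2\ge\nu$. Conditionally on $(X^s,\zeta_s)$, the update rule gives
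$$\mathbb E\Phi_{s+1}\le\tfrac34\zeta_s+\sqrt\nu+\frac{400}{3\zeta_s}\mathbb E[\mathcal E_{s+1}\mathbb 1_{\rm success}]+8\zeta_s\mathbb P({\rm failure})+\frac{100\,\mathcal E_s}{8\zeta_s}.$$
Since $8\zeta_s\le\frac{400}{3\zeta_s}\cdot\frac{\zeta_s^2}{15}$, Lemma 5.5 bounds the third and fourth terms together. Using also $\frac43\sqrt{\mathcal E_s}\le\Phi_s/15$, we obtain
$$\mathbb E\Phi_{s+1}\le\tfrac34\zeta_s+0.832\,\frac{100\,\mathcal E_s}{\zeta_s}+\tfrac43\sqrt{\mathcal E_s}+401\sqrt\nu\le0.9\,\Phi_s+401\sqrt\nu .$$
Now $\Phi_0\le101\zeta_0$, so iterating and applying (5.1) yields
$$\mathbb E\|X^S-X^*\|_F\le\Delta:=C\Big(0.9^S\,\frac L\mu e_0+\frac{\sqrt r\epsilon_N}\mu\Big).$$

It remains to pass to the second moment. Let $\rho$ be the median of the five errors. By independence and Markov's inequality, $\mathbb P(\rho>x)\le10(\Delta/x)^3$. Therefore
$$\mathbb E\rho^2\le\Delta^2+\int_\Delta^\infty20\Delta^3x^{-2}\,dx=21\Delta^2 .$$
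Three results lie within $\rho$ of $X^*$, so the ball selected in step 3 has radius at most $2\rho$. It contains at least one of these three results, so $\|X'-X^*\|_F\le3\rho$. The first claim of Lemma 5.3 gives $\|\widehat X-X^*\|_F^2\le27\rho^2$, which proves (4.3).

An epoch uses $O(n+mq)=O(n)$ component gradients in expectation, and there are at most $5ST$ epochs. Finally,
$$nT=O\big(n+n\sqrt{\Lambda_1/(m\mu)}+n(\Lambda_2/m)^{1/4}/\sqrt\mu\big)=O(\mathcal C)$$
for each estimator. $\square$

### 5.2 Proof of Theorem 4.7

Iterating the second claim of Lemma 5.5 gives $\mathbb E\,\mathcal E(X^S)\le0.53^S\mathcal E(X^0)+7\nu$. By (5.1), $\mathcal E(X^0)\le\frac35L\|X^0-X^*\|_F^2+2\nu$. By Lemma 5.3 and (5.1), $\|\mathcal P_r(X^S)-X^*\|_F^2\le\frac{15}{2\mu}\mathcal E(X^S)$. These three bounds give the error estimate, and the cost is counted as above. $\square$

## 6 Conclusions

Under restricted strong convexity and smoothness at rank $3r$, and given an estimate of the column space, low-rank recovery can be solved at the accelerated rate of strongly convex finite sums. Neither this rate nor the statistical error depends on the spectrum of the unknown matrix.

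Our results need the restricted conditions for all matrices of rank at most $3r$, as they are stated in the main theorem of WZG. They do not cover the completion models in that paper, where such inequalities hold only for matrices that are not spiky. Whether the same rate is attainable there remains open.

## A Proof for Matrix Sensing

*Proof of Corollary 4.12.* Let $\mathcal A(H)=(\langle A_j,H\rangle)_{j\le N}$. Then $D(Y,X)=\|\mathcal A(Y-X)\|_2^2/(2N)$. The analogous identity holds for each batch, so $\ell=0$.

Let $\mathbb S$ be the set of matrices of rank at most $6r$ and unit Frobenius norm. It has an $h$-net of size at most $(9/h)^{6r(d_1+d_2+1)}$ (Candès and Plan, 2011, Lemma 3.1). The difference of two elements of $\mathbb S$ is a sum of two orthogonal matrices of rank at most $6r$. For any linear map $\mathcal B$, moving $H\in\mathbb S$ to the nearest net point therefore changes $\|\mathcal B(H)\|_2$ by at most $\sqrt2h\sup_{\mathbb S}\|\mathcal B(\cdot)\|_2$.

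For fixed $H$, the ratio $\|\mathcal A(H)\|_2^2/\|\Sigma^{1/2}\operatorname{vec}H\|_2^2$ is $\chi^2_N$. Take $h=1/(24\sqrt{\kappa_\Sigma})$. By a union bound, with probability at least $1-2e^{-cN}$ we have $\|\mathcal A(H)\|_2/\sqrt N\in[\frac12\sqrt{\lambda_{\min}},2\sqrt{\lambda_{\max}}]$ on the net. On all of $\mathbb S$ this quantity then lies in $[\frac14\sqrt{\lambda_{\min}},4\sqrt{\lambda_{\max}}]$. So we may take $\mu=\lambda_{\min}/16$ and $L=16\lambda_{\max}$.

For the batches, take $h=1/2$ and use $\mathbb P(\chi_b^2>2b+3x)\le e^{-x}$ with $x=Crd'$. A union bound over the net and the batches gives $L'=C\lambda_{\max}(1+rd'/b)$.

Given $\xi$, the matrix $\nabla\mathcal L_N(X^*)$ has the law of $\|\xi\|_2A_1/N$. With probability at least $1-Ce^{-cd'}$ we have $\|\xi\|_2\le2\varsigma\sqrt N$ and, by nets on the two unit spheres, $\|A_1\|_2\le C\sqrt{\lambda_{\max}d'}$. Hence we may take $\epsilon_N=C\varsigma\sqrt{\lambda_{\max}d'/N}$.

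Now apply Theorem 4.7. A stage costs $O(b(n+\sqrt{nL'/\mu}))$ single-observation gradients, as claimed. $\square$

## B Proofs of Technical Lemmas

### B.1 Proof of Lemma 5.1

Let $H=\nabla\phi(X)-\nabla\phi(P)$, and let $H_1$ be its best approximation of rank $\lceil r/3\rceil$. Then $X_1=X-H_1/\Lambda$ has rank at most $\lfloor8r/3\rfloor+\lceil r/3\rceil=3r$, and
$$0\le D_\phi(X_1,P)=D_\phi(X,P)+\langle H,X_1-X\rangle+D_\phi(X_1,X)\le D_\phi(X,P)-\frac{\|H_1\|_F^2}{2\Lambda}.$$
The claim follows because $\|H\|_{(3r)}^2\le9\|H_1\|_F^2$. $\square$

### B.2 Proof of Lemma 5.2

Unbiasedness is clear. In this proof $\|\cdot\|$ means $\|\cdot\|_{(3r)}$. For $\phi$ as in Lemma 5.1, the triangle inequality through $P$ gives
$$\|\nabla\phi(W)-\nabla\phi(\widetilde X)\|^2\le36\Lambda\big(D_\phi(\widetilde X,P)+D_\phi(W,P)\big).\tag{B.1}$$

*Estimator (a).* Apply (B.1) to each $\mathcal L_i$ and average over $i$.

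*Estimator (b).* If $q=n$, apply (B.1) to $\mathcal L_N$. Otherwise we use the matrix Khintchine inequality: for fixed matrices $B_j$ and independent random signs $s_j$,
$$\mathbb E\Big\|\sum_j s_jB_j\Big\|_2^2\le C\log(2d')\sum_j\|B_j\|_2^2$$
(see Tropp, 2015, Chapter 4). Any $H$ is the sum of $\mathcal P_{3r}(H)$, which has Frobenius norm $\|H\|$, and a remainder of spectral norm at most $\|H\|/\sqrt{3r}$. Moreover $\|\cdot\|\le\min\{\|\cdot\|_F,\sqrt{3r}\|\cdot\|_2\}$. Treating the two parts separately gives
$$\mathbb E\Big\|\sum_j s_jH_j\Big\|^2\le C\log(2d')\sum_j\|H_j\|^2 .$$
Let $H_1,\dots,H_q$ be the sampled differences $\nabla\mathcal L_i(W)-\nabla\mathcal L_i(\widetilde X)$. By symmetrization,
$$\mathbb E\Big\|\frac1q\sum_jH_j\Big\|^2\le2\|\mathbb EH_1\|^2+\frac{C\log(2d')}q\,\mathbb E\|H_1\|^2 .$$
Bound the first term by (B.1) for $\mathcal L_N$, and the second by case (a). Since $L'\log(2d')/q\le L$, we obtain $\Lambda_1=C_1L$.

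*Estimator (c).* The function $\phi_i=\frac{L'}2\|\cdot\|_F^2-\mathcal L_i$ satisfies the hypothesis of Lemma 5.1 with $\Lambda=L'+\ell$. Put $H_i=\nabla\phi_i(W)-\nabla\phi_i(Y)$. Since $D\ge0$,
$$\mathbb E\|H_i\|^2\le18(L'+\ell)\,\mathbb ED_{\phi_i}(W,Y)\le9L'(L'+\ell)\|W-Y\|_F^2 .$$
We have $G-\nabla\mathcal L_N(W)=\mathbb EH_i-H_i$, and $\mathbb E\|H_i-\mathbb EH_i\|^2\le4\mathbb E\|H_i\|^2$. Combining this with (B.1) for $\mathcal L_N$ gives the stated $\Lambda_1$ and $\Lambda_2$. $\square$

### B.3 Proof of Lemma 5.3

Put $H=X-X^*$, $\Pi=\overline U^*\overline U^{*\top}$ and $K=\overline U^{*\top}X^*(I-VV^\top)$. Since $\operatorname{rank}(\Pi X)\le r$, the Eckart–Young theorem gives
$$\|X(I-VV^\top)\|_F\le\|(I-\Pi)X\|_F=\|(I-\Pi)H\|_F .$$
Substituting $X^*=X-H$ in the definition of $K$, we get
$$\|K\|_F\le\|(I-\Pi)H\|_F+\|\Pi H\|_F\le\sqrt2\,e .$$
The decomposition $XVV^\top-X^*=HVV^\top-\overline U^*K$ is orthogonal, which proves the first claim.

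Write $(I-UU^\top)\overline U^*=E_1+E_2$, where $E_1$ is obtained by clipping the singular values at $\sqrt{\mu/(6L)}$. Then $\|E_2\|_F^2$ is the left side of (4.2). Define $X^\circ=X^*-E_1K$, which has rank at most $2r$.

First, $\|X^\circ-X^*\|_F^2\le\mu e^2/(3L)$. Hence $D(X^\circ,X^*)\le\mu e^2/6\le D(X,X^*)/3$, and (5.1) gives the bound on $\mathcal E(X^\circ)$. Also,
$$\|XVV^\top-X^\circ\|_F\le(\sqrt3+1/\sqrt3)\,e\le\sqrt6\,e .$$

Second, $\mathcal N(X^\circ)=E_2K$. By (4.2) and (5.1),
$$R(X^\circ)^2\le\|E_2\|_F^2\|K\|_F^2\le2c_0k\eta\mu e^2\le5c_0\,\eta k\,\mathcal E(X),$$
and $5c_0=200^{-2}$. If $\sin^2\theta_1\le\mu/(6L)$, then $E_2=0$. $\square$

### B.4 Proof of Lemma 5.4

Write $\lambda=\lambda_t$, $F=F_t$ and $g=\mathcal E+\frac\gamma2\|\cdot-Y\|_F^2$. Consider one inner step, from $W=W_j$ to $W^+=W_{j+1}$. The matrix $\widehat G=G+\gamma(W-Y)$ is unbiased for $\nabla g(W)$, and $W^+=\mathcal T_{\eta\lambda}(W-\eta\widehat G)$. Put
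$$u=\frac{\|W^+-W\|_F}\eta,\qquad v=\|\widehat G-\nabla\mathcal L_N(\widetilde X)\|_{(3r)},\qquad\lambda'=\max\Big\{\lambda,\frac{\sigma_k(\mathcal N(W-\eta\widehat G))}\eta\Big\}.$$
Since $\mathcal N$ is an orthogonal projection, $W^+$ minimizes $\langle\widehat G,\cdot\rangle+\lambda'R+\frac1{2\eta}\|\cdot-W\|_F^2$. This function is $1/\eta$-strongly convex, and $\lambda'\ge\lambda$. Therefore
$$\langle\widehat G,W^+-Q\rangle+\lambda R(W^+)\le\lambda R(Q)+(\lambda'-\lambda)R(Q)+\frac{\|W-Q\|_F^2-\|W^+-Q\|_F^2}{2\eta}-\frac\eta2u^2.\tag{B.2}$$

*The cost of the rank cap.* Suppose $\lambda'>\lambda$. Then the top $k$ singular values of $(W-W^+)/\eta-\widehat G$ all equal $\lambda'$. The first test in step 2 gives $\sqrt k\lambda'\le u+v+\sqrt k\lambda/2$. Since $x-\lambda/2\le x^2/(2\lambda)$ for all $x$, we have in every case
$$\lambda'-\lambda\le\min\Big\{\frac{(u+v)^2}{2k\lambda},\ \frac{u+v}{\sqrt k}\Big\}.$$
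Convexity of $R$ and the second test give $R(Q)\le\eta k\lambda/8+\tau R(X^\circ)$. This also holds for $t=3$, where $Q=X^\circ$. Apply the first bound in the minimum to the first summand, and the second bound to the second summand:
$$(\lambda'-\lambda)R(Q)\le\frac\eta{16}(u+v)^2+\frac{(u+v)\tau R(X^\circ)}{\sqrt k}\le\frac\eta4(u^2+v^2)+\frac{4\tau^2R(X^\circ)^2}{\eta k}.\tag{B.3}$$
This is the only use of step 2, and (B.3) is trivial if $R(Q)=0$.

*One step.* Here expectations are conditional on $W$. By Condition 4.1 and (5.2),
$$g(W^+)\le g(W)+\langle\nabla g(W),W^+-W\rangle+\tfrac\eta8u^2 .$$
Because $\operatorname{rank}(W^+-W)\le3r$,
$$\langle\nabla g(W)-\widehat G,W^+-W\rangle\le\eta u(v+\mathbb Ev)\le\tfrac\eta8u^2+2\eta(v+\mathbb Ev)^2 .$$
Combine these two bounds with (B.2) and (B.3). The terms in $u^2$ cancel. Taking expectations and using $\mathbb E(v+\mathbb Ev)^2\le4\mathbb Ev^2$ gives
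$$\begin{aligned}\mathbb E\Big[g(W^+)+\lambda R(W^+)+\frac{\|W^+-Q\|_F^2}{2\eta}\Big]\le{}&g(W)+\langle\nabla g(W),Q-W\rangle+\lambda R(Q)\\&+\frac{\|W-Q\|_F^2}{2\eta}+\frac{4\tau^2R(X^\circ)^2}{\eta k}+9\eta\,\mathbb Ev^2.\end{aligned}\tag{B.4}$$
Since $D(X^\circ,W)\ge0$ and $R$ is convex, the first line on the right is at most
$$(1-\tau)\big(F(\widetilde X)-D(\widetilde X,W)\big)+\tau F(X^\circ)+\tfrac\gamma2\big(\|Y-Q\|_F^2-\|W-Q\|_F^2\big).$$
By Lemma 5.2 and (5.2), for any $P\in\mathcal K$,
$$9\eta\,\mathbb Ev^2\le\tfrac25\big(D(\widetilde X,P)+D(W,P)\big)+\tfrac\gamma2\|W-Y\|_F^2 .$$
For $t\ge4$, choose $P=W$. The divergence term is then cancelled by $-(1-\tau)D(\widetilde X,W)$, because $\tau\le1/2$. For $t=3$, choose $P=X^*$. By (5.1), the divergence term is then at most $\frac12(\mathcal E(X)+\mathcal E(W))$.

*Averaging over the epoch length.* Extend the inner recursion to all $j\ge0$, independently of $J$. Put $p=1/m$, $a_j=\mathbb E\|W_j-Q\|_F^2$ and $h_j=\mathbb E\|W_j-Y\|_F^2$. As $\gamma=p/\eta$, we have shown that for $j\ge1$,
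$$\mathbb EF(W_j)+\frac\gamma2h_j+\frac{a_j}{2\eta}\le\Gamma+\frac\gamma2a_0+\frac\gamma2h_{j-1}+\frac{(1-p)a_{j-1}}{2\eta}+\frac{\mathbb 1_{t=3}}2\big(\mathcal E(X)+\mathbb E\,\mathcal E(W_{j-1})\big).$$
Since $F\ge\mathcal E\ge0$ on $\mathcal K$, this recursion shows that $a_j$, $h_j$ and $\mathbb EF(W_j)$ grow at most linearly in $j$. Their averages under the law of $J$ are therefore finite.

Average the recursion over $j=J$, using the identity $\mathbb Ez_{J-1}=pz_0+(1-p)\mathbb Ez_J$ for each of these sequences $(z_j)$. Because $h_0=0$, the terms in $h$ can be dropped. The terms in $a$, moved to the left, sum to
$$\frac{\mathbb Ea_J-(1-p)\big(pa_0+(1-p)\mathbb Ea_J\big)}{2\eta}-\frac\gamma2a_0=\frac\beta2(\mathbb Ea_J-a_0).$$
Finally, $\mathbb E\,\mathcal E(W_{J-1})\le\mathcal E(Y)/m+\mathbb E\,\mathcal E(W_J)$. This proves the lemma. $\square$

### B.5 Proof of Lemma 5.5

Write $E=\mathcal E(X)$.

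*Failure forces a large error.* Since $\zeta^2\ge\nu$ and $k\le r$, we have $\lambda_t^2\ge10\epsilon_N^2/(\eta\mu)\ge16\epsilon_N^2$. Hence $\|\nabla\mathcal L_N(X^*)\|_{(k)}\le\sqrt k\lambda_t/4$.

If the first test fails, Lemma 5.1 gives $18L\,D(\widetilde X,X^*)>k\lambda_t^2/16$. By (5.1) and (5.2),
$$\mathcal E(\widetilde X)>\frac{k\lambda_t^2}{360L}\ge\eta k\lambda_t^2=\frac{T^2\zeta^2}{t^2}.$$
At $t=3$ the test is deterministic. If it fails, then $E>\zeta^2$ and the lemma holds trivially, so we assume that it passes.

If the second test fails, then $\lambda_tR(\widetilde X)>T^2\zeta^2/(8t^2)$. Because $\lambda_t\le\lambda_{t-1}$, any failure at $t\ge4$ implies
$$(t-1)^2F_{t-1}(X_{t-1})>\frac{(t-1)^2}{8t^2}T^2\zeta^2\ge\frac{T^2\zeta^2}{15}.\tag{B.5}$$

*The potential.* Let $Z_3=X_3$, and $Z_t=X_{t-1}+\frac t2(X_t-X_{t-1})$ for $t\ge4$. Define
$$\Psi_t=t^2F_t(X_t)+2\beta\|Z_t-X^\circ\|_F^2 .$$
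If a failure has occurred at or before epoch $t$, set $\Psi_t=\Psi_{t-1}$ instead. By (B.5),
$$\Psi_T\ge T^2\Big(\mathcal E(X_T)\mathbb 1_{\rm success}+\frac{\zeta^2}{15}\mathbb 1_{\rm failure}\Big).\tag{B.6}$$
Put $\omega=R(X^\circ)/\sqrt{\eta k}$. Then $t\lambda_tR(X^\circ)=T\zeta\omega$, and $\omega\le\sqrt E/200$ by Lemma 5.3.

*The first epoch.* For $t=3$, Lemma 5.3 and (5.1) give $\frac\beta2\|Y-X^\circ\|_F^2\le3\beta e^2$ and
$$\frac{\mathcal E(Y)}{2m}\le\frac{Le^2}m+\nu\le\beta e^2+\nu .$$
Also $e^2\le5E/(2\mu)$. In Lemma 5.4, move the term $\frac12\mathbb E\,\mathcal E(X_3)$ to the left. This yields
$$\tfrac12\mathbb E\big[F_3(X_3)+\beta\|X_3-X^\circ\|_F^2\big]\le\Big(1+\frac{10\beta}\mu\Big)E+3\nu+\frac{T\zeta\omega}3+4\omega^2 .$$
Multiplying by 18 and using (5.2), we get
$$\mathbb E\Psi_3\le0.018\,T^2E+54\nu+6T\zeta\omega+72\omega^2 .$$

*The later epochs.* For $t\ge4$ we have $Y-Q=\tau(Z_{t-1}-X^\circ)$ and $X_t-Q=\tau(Z_t-X^\circ)$. Multiply the inequality of Lemma 5.4 by $t^2$, and use $t(t-2)\le(t-1)^2$ and $0\le F_t(X_{t-1})\le F_{t-1}(X_{t-1})$. This gives
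$$\mathbb E\Psi_t\le\mathbb E\Psi_{t-1}+t(E+4\nu)+2T\zeta\omega+16\omega^2 .$$
The increment is nonnegative, so this bound also covers the paths on which a failure has occurred.

Summing over $t$, and using $\sum_{t\le T}t\le0.505\,T^2$ for $T\ge100$, we find
$$\frac{\mathbb E\Psi_T}{T^2}\le0.523\,E+3\nu+2\zeta\omega+\omega^2\le0.53\,E+3\nu+\frac{\zeta\sqrt E}{100}.$$
Together with (B.6), this proves the first claim.

In the setting of Theorem 4.7, $R(X^\circ)=0$ and $R(X_t)=0$ for $t\ge3$. Thus $R(Q)=0$ in every epoch, and Lemma 5.4 applies without step 2. The same summation, with $\omega=0$ and no failures, proves the second claim. $\square$
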